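# A Factorial Law for Timelock Bribing: Optimal Fee Defences in Censor-Only Blockchain Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Payment channels and Hashed Timelock Contracts are safe only if a victim's transaction is confirmed before a timelock expires, and rational miners can be bribed to delay it. A fixed fee protects a value that is at most linear in the number of miners. We let the victim design its fee, and ask how much the best design protects.

We work in the unpredictable Censor-Only Blockchain Game of Avarikioti et al. There are no forks, every miner is bribable, and the attacker may collude with one miner and promise arbitrary non-negative payments to the others. The victim may commit to offers as large as the disputed value. For one dispute lasting $T$ blocks, let $\rho$ be the best ratio of disputed value to equilibrium fee among incentive-compatible defences, and let $\Lambda_s$ be the hashrate of the $s$ largest miners. We prove that
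$$\ln\rho=(1-o(1))\min_{s\ge1}\{(s-1)\ln s+T\ln(1/\Lambda_s)\}$$
as $T$ and the minimum tend to infinity, uniformly over hashrate distributions. If $m$ miners hold all the hashrate, long timelocks reach $(m-1)!$ in the limit, and no timelock exceeds $m^{m-1}$. The matching defence uses miner identities and public randomness. Fees that depend only on block height still achieve a ratio exponential in the expected number of distinct miners during the dispute.

## 1. Introduction

Many blockchain applications settle disputes by a deadline. Bob keeps his funds if his transaction is confirmed within $T$ blocks, and otherwise Alice takes them. Alice can therefore spend part of the disputed value $v$ on persuading miners to wait. This is *timelock bribing* [2], [3], [4].

Avarikioti, Fuchsbauer, Keer, Maffei and Regen [1] study it in a general framework for incentives across blockchain layers. Two features of their framework matter here. A fee may be any non-negative function of the resulting blockchain, and incentive compatibility (IC) must hold against coalitions that contain a miner. Their analysis of timelock bribing gives general fee functions to Alice, while Bob pays a constant $f$. Its exponential guarantees come from a *myopic* share of the hashrate that does not respond to Alice's bribe.

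If every miner can be bribed, a constant fee achieves little. Alice promises slightly more than $f$ to each miner who produces a block before the deadline, so Bob is protected only if $v/f$ is at most the expected number of such miners.

Bob could instead raise his offer as the deadline approaches. A final offer of $v$ makes theft worthless, but it also makes delay valuable: a miner on Alice's side can bribe the others to wait, in the hope of collecting the large fee itself. Moreover, the others' own chances at that fee make them cheaper to bribe. This leaves a basic question: *how much value can a given fee protect when both sides use the full power of the framework?*

### 1.1. Our Contributions

We answer this question up to lower-order terms in the exponent, for every hashrate distribution. The setting is a single dispute in the unpredictable Censor-Only Blockchain Game (U-COBG) of [1], with public coins. The *protection ratio* $\rho$ is the supremum of $v/f$ over IC defences, where $f$ is the fee paid in equilibrium. It is governed by
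$$\Phi=\min_{s\ge1}\{(s-1)\ln s+T\ln(1/\Lambda_s)\}.\tag{1}$$
The two terms describe an attack that works with the $s$ largest miners. The first is the cost of keeping them in line, and the second is the risk that somebody else produces a block.

**Summary of Contributions**

- *A limit on all defences.* We prove $\rho\le e^{\Phi}$ for every finite, perfect-information defence that cannot charge miners. This includes interactive and randomised protocols. The bound follows from a product inequality for the payoffs of bribing coalitions (Theorem 3.4).
- *A matching defence.* A fee that grows each time a new miner refuses it achieves $\ln(v/f)\ge(1-o(1))\Phi$ as $T,\Phi\to\infty$ (Theorem 3.7). It needs no honest miner and no collateral, and never offers more than $v$.
- *Plain fees.* Fees depending only on the block height achieve a ratio exponential in the expected number of distinct miners. For $m$ equal miners and long enough timelocks, they achieve $m^{(1/2-o(1))m}$ (Theorem 4.1). For a stylised Bitcoin-like distribution and $T=144$, they raise the ratio from below 17 to above 1600.
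- *Composition.* Our IC defences remain IC across any number of simultaneous disputes. A simpler schedule, which needs a positive myopic share but lets it be bribed, remains IC for arbitrary fixed starting times and coalitions (Theorem 4.4).

**Paper Organisation.** Section 2 defines defences and attacks. Section 3 bounds the protection ratio from both sides. Section 4 treats plain fees, payment channels and composition. Section 5 discusses related work, and Section 6 concludes. Proofs are in the Appendix.

## 2. Model

### 2.1. The Blockchain Game

There are $m\ge1$ *rational* miners with hashrates $\lambda_1\ge\dots\ge\lambda_m>0$, and a *myopic* share $\lambda_0\ge0$, with $\sum_{k=0}^m\lambda_k=1$. (The miners are listed in the opposite order in [1].) For a set $S$ of rational miners and an integer $s\ge1$, write
$$\lambda(S)=\sum_{k\in S}\lambda_k,\qquad\Lambda_s=\lambda_1+\dots+\lambda_{\min(s,m)}.$$

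A dispute lasts for a *window* of $T$ rounds, numbered $0,\dots,T-1$. In each round a *leader* is drawn independently according to the hashrates and produces a block. There are no forks or capacity limits, and past leaders and blocks are public. In U-COBG, miners prepare their blocks before the draw. Only the leader's block matters, so we may equivalently let the leader move after the draw.

A fresh *public coin* is revealed with each leader. It is a chance move with finitely many outcomes, and models the hash of the preceding block. All parties maximise their expected monetary payoff.

Each myopic block is produced by a separate player, who moves only once and *can* be bribed. We write $N$ for the expected number of distinct leaders in the window, counting each myopic leader separately.

### 2.2. Defences

**Definition 2.1 (Offer schedule).** An *offer schedule* assigns an *offer* $x(h)\ge0$ to every history $h$ of leaders and coins up to and including some round $t<T$. The leader of round $t$ either *includes* Bob's transaction, which pays it $x(h)$ and ends the game, or *passes*. If all $T$ leaders pass, Alice gains $v>0$. The schedule is *plain* if the offer is a non-decreasing function of $t$ alone, and *flat* if it is constant.

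Passing in the last round means including Alice's transaction, so a timelock $T$ in [1] corresponds to a window of $T+1$ rounds. A plain schedule needs no smart contract. Bob signs one version of his transaction for each round, with the appropriate fee and lock time.

All our constructions are offer schedules. Our impossibility result covers a much larger class.

**Definition 2.2 (Defence).** A *defence* is a finite perfect-information game with chance moves, played by the miners. Each leaf gives every miner a non-negative payoff and Alice a non-negative gain. A node is a *success* if Alice gains at least $v$ at every leaf below it. Every set $S$ of rational miners must have a pure *censoring strategy*, under which, with probability at least $\lambda(S)^T$, a success is reached before any miner outside $S$ moves.

The last condition says that Alice wins if Bob is shut out for $T$ blocks. Contract logic, Bob's reactions to the chain and Alice's protocol steps are absorbed into the chance moves. A defence may use many transactions, burn funds, or pay miners other than the one who includes.

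### 2.3. Attacks and Incentive Compatibility

**Definition 2.3 (Attack).** Let Alice collude with a set $J$ of rational miners, and call all other miners *outsiders*. An *attack* commits to strategies for $J$ and to a non-negative bribe for each outsider. Bribes may depend on the entire play, and the attack may toss its own public coin before each move. The coalition's payoff is Alice's gain, plus the payoffs of $J$, minus the bribes. We write $\Gamma_J$ for the supremum of its expectation over all attacks and all Nash equilibria among the outsiders.

**Definition 2.4 (Protection ratio).** A defence is *IC at fee $f$* if, without bribes, it has a subgame-perfect equilibrium in which

- Alice gains nothing and the miners receive at most $f$ in expectation, and
- for every $J$ with $|J|\le1$, the expected payoff of $J$ is at least $\Gamma_J$.

The *protection ratio* $\rho$ is the supremum of $v/f$ over all defences that are IC at fee $f$.

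A flat schedule has $v/f\le N$. Indeed, if Alice promises $f+\varepsilon$ to each distinct leader upon success, then it is an equilibrium for everybody to pass. Hence $\Gamma_\varnothing\ge v-N(f+\varepsilon)$.

**Remark 2.5 (Scope).** As in [1], coalitions contain at most one miner, and bribes are non-negative. In particular, outsiders do not place deposits with the attacker. Bob is committed to his schedule. The disputed value is all there is to share, so a coalition containing Bob can gain at most $f$ by abandoning an IC schedule. We do not consider attackers who accept a loss in order to hurt Bob.

**Remark 2.6 (Robustness).** Our security proofs cover every Nash equilibrium among the outsiders, whereas our attacks use subgame-perfect equilibria. Both also remain valid if myopic miners refuse all bribes. The attacks of Section 3 never bribe them, and the security proofs use only that a myopic leader who passes expects to be compensated.

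## 3. The Protection Ratio

### 3.1. Certificates

A bribe promised to a miner keeps that miner quiet in later rounds too. The cost of an attack is therefore not the sum of the offers refused. We account for it by giving each miner one unit of weight, to be spread over its turns.

A *stopping game* is a finite tree of chance nodes, decision nodes and leaves. A decision node $h$ has an owner $k(h)$, an offer $x(h)\ge0$ and a single child $h^+$. A leaf has a *prize*, which is $0$ or $v$. An offer schedule is a stopping game in which $h^+$ follows a pass and all prizes equal $v$.

**Definition 3.1 (Certificate).** A *certificate* for $J$ assigns to each node a *value* $V(h)\ge0$ and a *weight* $\mu_k(h)\in[0,1]$ for every miner $k$. At the root, the weights are $1$ on $J$ and $0$ elsewhere. The weight of $k$ never decreases, and changes only from a decision node of $k$ to its child. For a decision node, put
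$$\mu(h)=\mu_{k(h)}(h),\qquad\Delta(h)=\mu_{k(h)}(h^+)-\mu_{k(h)}(h).$$
We require:

- (C1) at a leaf, $V$ is at least the prize;
- (C2) at a chance node, $V$ is at least its expectation over the children;
- (C3) at a decision node, $V(h)\ge\mu(h)x(h)$ and $V(h)\ge V(h^+)-\Delta(h)x(h)$.

One can read $\mu_k$ as the fraction of miner $k$ that the coalition has bought. Buying a further fraction $\Delta$ costs $\Delta x$, and the coalition recovers the fraction $\mu_k$ of any fee that $k$ collects later.

**Lemma 3.2 (Appendix A.1).** *Consider an offer schedule.*

1. *Every certificate for $J$ satisfies $\Gamma_J\le V(\mathrm{root})$.*
2. *If every leader of round $0$ is offered $f$, and $\Gamma_J\le\lambda(J)f$ whenever $|J|\le1$, then the schedule is IC at fee $f$, with inclusion in round $0$.*

### 3.2. A Limit on All Defences

Certificates also arise from optimal attacks, by linear programming duality.

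**Lemma 3.3 (Appendix A.2).** *For every defence and every set $S$ of rational miners, there is a stopping game with the following properties. Its decision nodes belong to $S$. If nobody stops, the prize is $v$ with probability at least $\lambda(S)^T$. Every $J\subseteq S$ has a certificate in it with $V(\mathrm{root})\le\Gamma_J$, where $\Gamma_J$ refers to the original defence.*

The attacks behind this lemma call themselves off at random. A miner who may later be allowed to collect a large fee needs a smaller bribe now, so Bob's own offers finance much of the attack.

**Theorem 3.4 (Product inequality; Appendix A.3).** *For every defence, every set $S$ of rational miners and every random subset $J\subseteq S$,*
$$\mathbb E[\Gamma_J]\ \ge\ v\,\lambda(S)^T\prod_{k\in S}P(k\in J).$$

No independence is assumed. If $J$ is a uniformly random *single* member of a set of size $s$, the product equals $s^{-s}$, however long the game is. The proof averages the certificates over $J$. The average value, divided by the product of the average weights, turns out to be a supermartingale.

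### 3.3. A Matching Defence

Suppose first that there are $m$ equal miners and unlimited time. Bob makes an offer to a miner only the first time that it leads. Once $i$ miners have passed, Alice's partner is the next newcomer with probability at most $1/(m-i)$. Bob can thus multiply his offer by $m-i$ without making delay worth buying. Miners who have passed get no further offer, so they have no stake in the delay. In total the offer grows by a factor $(m-1)!$.

For general hashrates, Bob caps the rate at which any one miner receives offers. He also accounts for the time that remains.

**Definition 3.5 (Newcomer schedule).** Take numbers $0\le\gamma_i\le D_i$, for $i\ge1$, such that
$$\lambda_0+\sum_{k\in\{1,\dots,m\}\setminus A}\min(\lambda_k,\gamma_i)\ \ge\ D_i\tag{2}$$
for every set $A$ of at most $i$ rational miners. Define
$$w_T(i)=1,\qquad w_t(i)=(1-D_i)\,w_{t+1}(i)+\gamma_i\,w_{t+1}(i+1).\tag{3}$$
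The leader of round $0$ is *selected* and is offered $v\,w_1(1)$. In a round $t\ge1$, let $i$ be the number of selections so far. A myopic leader is always selected. A rational leader $k$ who has never been selected is selected with probability $\min(1,\gamma_i/\lambda_k)$, using the public coin. No miner is selected twice. A leader selected in this round is offered $v\,w_{t+1}(i+1)$, and any other leader is offered $0$.

**Theorem 3.6 (Appendix A.4).** *A newcomer schedule never offers more than $v$, and is IC at fee $v\,w_1(1)$.*

A suitable choice of caps meets the bound of Theorem 3.4 to leading order in the exponent. This is our main result.

**Theorem 3.7 (Appendix A.5).** *Let $\Phi$ be given by (1).*

1. *For every hashrate distribution and window, $\ln\rho\le\Phi$.*
2. *There are absolute constants $C$ and $\Phi_0$ such that, whenever $\Phi\ge\Phi_0$,*
$$\ln\rho\ \ge\ \Big(1-\frac1T-C\,\frac{\ln\ln\Phi}{\ln\Phi}\Big)\Phi.$$
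3. *If $\lambda_0=0$, then $\rho\le m^{m-1}$ for every $T$, and $\liminf_{T\to\infty}\rho\ge(m-1)!$.*

*The lower bounds are achieved by newcomer schedules.*

Thus the attainable protection grows factorially with the number of independent miners. Without myopic hashrate, however, a longer timelock cannot push it past $m^{m-1}$.

**Remark 3.8 (Collateral).** Suppose that an attack can also cost Alice a collateral of at most $c$. This lowers each coalition's payoff by at most $c$. The proof of part 1 then gives $f+sc\ge v\Lambda_s^T/s^{s-1}$ for every $s\le m$.

## 4. Case Studies

### 4.1. Plain Fees

A newcomer schedule must know who produced each block. The framework of [1] provides this information, but Bitcoin scripts do not have it, and real miners can change their names. We therefore turn to plain schedules.

**Theorem 4.1 (Appendix A.6).**

1. *Let $s\ge1$, and let $n_2,\dots,n_s$ be positive integers with sum at most $T-1$. Let $p_i\in[\Lambda_i,1]$, with $p_i\ge1/2$ whenever $n_i>1$. Some plain schedule is IC with*
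$$\frac vf=\prod_{i=2}^s\frac{2}{1+(2p_i-1)^{n_i}}.$$
*In particular, for every hashrate distribution and window, some plain schedule is IC with $v/f\ge(3/2)^{\lfloor N/2\rfloor-1}$.*
2. *For $m$ equal miners, $\lambda_0=0$ and $T\ge1+m\ln^2m$, some plain schedule is IC with $v/f=m^{(1/2-o(1))m}$ as $m\to\infty$.*

*These schedules never offer more than $v$.*

For part 1, Bob needs only upper bounds on the concentration of the hashrate.

A weaker guarantee holds in the locally and globally predictable COBGs of [1], where miners learn their own future rounds or the whole leader schedule in advance. There we define $\Gamma_J$ as before, with the additional information available to the players.

**Theorem 4.2 (Appendix A.7).** *Let $s,n\ge1$ be integers with $sn\le T$. There is a plain schedule with first offer $2^{-s}v$ such that, in all three COBGs, $\Gamma_J\le(2^{-s}+s\Lambda_s^n)\,v$ whenever $|J|\le1$.*

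This bounds the attacker's gain, but does not give exact IC.

### 4.2. Payment Channels

Consider a Lightning-style channel with no pending payments, and ignore the fee of the closing transaction. Alice's current balance is $b$, and a revoked state gave her $v$. If she publishes the revoked state, Bob can claim this amount during the window. All our offers are at most $v$, so he can pay them from the claimed output.

**Corollary 4.3.** *Suppose that Bob's penalty transaction follows a schedule from Theorem 3.6 or Theorem 4.1, with ratio $R=v/f$. If $b\ge\lambda_1v/R$, then in U-COBG no coalition of Alice and at most one miner profits from publishing the revoked state.*

Indeed, the coalition gives up $b$ and obtains at most $\Gamma_J\le\lambda_1f$.

**A numerical example.** Take $T=144$ and the stylised distribution $\lambda_k=\frac14(\frac34)^{k-1}$ for $k\le14$, which leaves $\lambda_0\approx0.018$. A flat fee has ratio at most $N\le13+144\,(3/4)^{13}<17$. Apply Theorem 4.1(1) with $p_i=\Lambda_i$ and the following $n_i$, which sum to 143. The factors are rounded down.

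| $i$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 | 14 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $n_i$ | 1 | 2 | 3 | 5 | 6 | 8 | 10 | 12 | 15 | 18 | 20 | 21 | 22 |
| factor | 2.285 | 1.952 | 1.905 | 1.922 | 1.866 | 1.846 | 1.806 | 1.751 | 1.714 | 1.660 | 1.574 | 1.470 | 1.379 |

The product exceeds 1600. In this model, a reserve of $1/6400$ of the channel capacity therefore deters Alice.

The improvement depends on decentralisation. The worst case considered in [1] has two equal miners and $\lambda_0=0.02$. There, Theorem 3.7(1) shows that no defence exceeds $2\cdot0.98^{-144}<37$.

### 4.3. Cross-application Composition

Now let finitely many disputes share the chain, each with a fixed starting round. A leader may include any subset of the pending transactions. The coalition contains all the attackers, and its bribes may depend on all the disputes together. Let $f_d$ be the first offer in dispute $d$. With immediate inclusion, a set $J$ of miners earns $\lambda(J)\sum_df_d$ in expectation.

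**Theorem 4.4 (Appendix A.8).** *In U-COBG, $\Gamma_J\le\lambda(J)\sum_df_d$ in each of the following cases.*

1. *$|J|\le1$, and all disputes have the same window and use the same schedule from Theorem 3.6 or Theorem 4.1, with the same coins, scaled to their values.*
2. *$J$ is any set of rational miners, and the values $v_d$, window lengths $T_d$ and starting rounds are arbitrary. Dispute $d$ offers $v_d(1-\lambda_0)^{T_d-1-t}$ in round $t$ of its window.*

Part 2 achieves the exponential rate that [1] derives from myopic miners, even though here they accept bribes.

**Remark 4.5.** The common window in part 1 cannot be dropped. Let $\lambda_0=0$, and consider $n$ disputes of value $v$ in disjoint windows, each using one of our IC schedules with fee $f<v$. Alice promises $v+\lambda_knf$ to each miner $k$ if all $n$ thefts succeed. A miner who includes gets at most $v$ at once, and at most $\lambda_knf$ from the unbribed play that follows. Passing is thus an equilibrium, and Alice profits once $n(v-f)>mv$. This reuse of one reward is familiar from multimarket collusion [17].

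## 5. Related Work

*Bribing attacks.* Winzer, Herd and Faust [2] design contracts that pay miners for temporary censorship, and our attack on flat fees is of this kind. Nadahalli, Khabbazian and Wattenhofer [3] and Tsabary et al. [4] study bribes paid as ordinary fees. The former derive safe timelocks from the presence of weak miners, and already point to the channel reserve as a protection. Avarikioti et al. [1] add general fee functions, myopic hashrate and leader predictability, and our model is built on theirs. Attacks that threaten forks [5] lie outside it.

*Defences.* MAD-HTLC [4], He-HTLC [6], Rapidash [7] and CRAB [8] redesign the contract and rely on collateral. CRAB, for example, asks each party for half the channel capacity. He-HTLC and Rapidash stress that miners may collude with users. Suborn channels [9] let the victim outbid the briber. These constructions offer guarantees that differ from ours, and several need less knowledge of the hashrates. Raising a fee up to the whole disputed value is known among developers as "scorched earth" [10]. That idea is not ours. Our contribution is to determine how quickly offers can rise when delay can be bought.

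*The cost of censorship.* Fox, Pai and Resnick [11] measure censorship resistance against the tip paid. They use conditional tips that are large only off the equilibrium path, a principle that our schedules share. Their design, like the analysis of Saraf et al. [12], uses concurrent proposers. Berger et al. [13] study sequential myopic proposers and obtain linear relations between the two sides' *budgets*. This is consistent with our results, since Bob's budget is $v$ and only his equilibrium payment is small.

*Commitment and dynamic contracts.* Commitment to non-negative payments is studied by Monderer and Tennenholtz [14] and by Sauerberg and Oesterheld [15]. A rising fee creates a centipede game [16]. Our weights are accumulated multipliers of participation constraints, a device from the theory of recursive contracts [18].

*This work.* To our knowledge, the product inequality, the newcomer schedule and the resulting two-sided bound are new. So is the exponential protection given by plain fees against arbitrary non-negative bribes when no miner is honest or myopic.

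## 6. Conclusion

For a single dispute in U-COBG, we have shown that the logarithm of the best value-to-fee ratio is asymptotic to the explicit quantity $\Phi$. The linear protection given by a flat fee is far from optimal. With long timelocks, the optimum is factorial in the number of miners, and plain transactions already make it exponential.

Several questions remain. The bounds $(m-1)!$ and $m^{m-1}$ differ by a factor of roughly $e^m$. For plain fees and equal miners, the constant in the exponent lies between $1/2$ and $1$. On globally predictable chains our upper bound still applies, because the game has perfect information, but we have no matching defence. On locally predictable chains we have only Theorem 4.2. Finally, it is open how much protection survives forks, or attackers who collect deposits from miners.

## Appendix A. Proofs

We write $h\prec h'$ if $h$ is a strict ancestor of $h'$. Sums involving offers range over decision nodes.

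### A.1. Proof of Lemma 3.2

(1) Fix an attack and a Nash equilibrium. Let $z$ be the random node at which play ends. Put $R(z)=\mu(z)x(z)$ if the transaction is included at $z$, and $R(z)=v$ if $z$ is a leaf. For an outsider $k$, let $B_k$ be its bribe and let $I_k$ indicate that $k$ includes. Terms multiplied by $I_k$ are zero when $I_k=0$.

Consider the following deviation by $k$. It privately draws $\xi$ uniformly from $(0,1]$. It follows its equilibrium strategy until its first node $h$ with $\mu_k(h^+)\ge\xi$, and includes there.

Couple the deviation with equilibrium play. If $h\prec z$ belongs to $k$ and $\xi\in(\mu_k(h),\mu_k(h^+)]$, the deviation earns $x(h)$. If $I_k=1$ and $\xi>\mu_k(z)$, it earns $x(z)$. These events are disjoint, and bribes are non-negative. The equilibrium condition therefore gives
$$\mathbb E[B_k+I_kx(z)]\ \ge\ \mathbb E\Big[\sum_{h\prec z,\ k(h)=k}\Delta(h)x(h)+I_k(1-\mu_k(z))x(z)\Big].$$
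Sum the resulting lower bounds on $\mathbb E[B_k]$ over the outsiders. Members of $J$ have $\mu=1$ and $\Delta=0$, so the coalition's expected payoff is at most
$$\mathbb E\Big[R(z)-\sum_{h\prec z}\Delta(h)x(h)\Big].\tag{4}$$

Neither the strategies nor the attacker's coins carry information about future chance moves. By (C2) and (C3), the quantity $V(h)-\sum_{h'\prec h}\Delta(h')x(h')$ is thus a supermartingale along play. By (C1) and (C3), $V(z)\ge R(z)$. Optional stopping bounds (4) by $V(\mathrm{root})$.

(2) Take a subgame-perfect equilibrium of the game without bribes. Following it is an attack, so each rational miner $j$ earns at most $\Gamma_{\{j\}}\le\lambda_jf$. But $j$ earns at least $f$ when it leads round $0$, and at least $0$ otherwise. Hence it earns exactly $f$ when it leads round $0$, and inclusion is optimal there. Inclusion is also optimal for a myopic leader.

Changing all moves in round $0$ to inclusion therefore preserves subgame perfection. In the new equilibrium, Alice gains nothing, the fee is $f$, and each $j$ earns $\lambda_jf$. ∎

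### A.2. Proof of Lemma 3.3

Fix a subgame-perfect equilibrium $e$ of the defence without bribes, and let $e_k(h)\ge0$ be the expected payoff of $k$ when $e$ is played from $h$. Let $\pi$ be the censoring strategy of $S$.

The stopping game consists of the nodes reached with positive probability under $\pi$. Each path is cut at its first node that is a success, a leaf of the defence, or a decision node of a miner outside $S$. The prize there is $v$ for a success and $0$ otherwise. The offers are $x(h)=e_{k(h)}(h)$. This game does not depend on $J$, and it has the first two properties claimed.

*A linear program.* Fix $J\subseteq S$. A *flow* consists of numbers $r(h),d(h)\ge0$ such that $r(\mathrm{root})=1$, chance nodes split $r$ according to their probabilities, and $r(h)=d(h)+r(h^+)$ at decision nodes. Introduce also a variable $b(h)\ge0$ for each decision node of an outsider. We maximise
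$$\sum_{k(h)\in J}d(h)x(h)+\sum_{z\text{ leaf}}r(z)\,\mathrm{prize}(z)-\sum_{k(h)\notin J}b(h)\tag{5}$$
subject to the following constraint at each decision node $h$ of an outsider:
$$b(h)+\sum_{h'\succ h,\ k(h')=k(h)}\big(b(h')+d(h')x(h')\big)\ \ge\ r(h^+)x(h).\tag{6}$$
The choice $d=0$, $b=x+1$ has $r>0$ everywhere and satisfies (6) strictly. The objective is bounded above, so the program has an optimal value $P^*$.

*We have $\Gamma_J\ge P^*$.* Mix an optimal solution with a small amount of the solution just described. This gives a solution with $r>0$, strict inequalities in (6), and value arbitrarily close to $P^*$. We turn it into an attack, which is initially *live*.

At a decision node $h$ reached while the attack is live, a public coin keeps it live with probability $r(h^+)/r(h)$. In that case a member of $J$ plays $\pi(h)$, and an outsider is paid $b(h)/r(h^+)$ if it plays $\pi(h)$. The attack *lapses* if the coin says so, if an outsider plays another move, or if play reaches a leaf of the stopping game. After that there are no new bribes, earlier bribes are kept, and $J$ follows $e$.

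Let the outsiders follow $\pi$ while the attack is live, and $e$ afterwards. After a lapse this is optimal, since payoffs differ from those of the original game by constants. Suppose an outsider $k$ must move at $h$ with the attack still live, and disregard its earlier bribes. Complying earns at least the left side of (6) divided by $r(h^+)$, which exceeds $x(h)$. Any other move earns at most $e_k(h)=x(h)$, because $e$ is subgame perfect.

By the one-shot deviation principle, this profile is a subgame-perfect equilibrium among the outsiders. The coalition earns at least (5), since all omitted payoffs are non-negative.

*There is a certificate of value $P^*$.* By linear programming duality, there are multipliers $y(h)\ge0$ for (6) such that $P^*$ is the supremum of the Lagrangian over all flows and all $b\ge0$. For an outsider $k$, define
$$\mu_k(h)=\sum_{h'\prec h,\ k(h')=k}y(h'),$$
and let $\mu_k=1$ for $k\in J$. The coefficient of $b(h)$ in the Lagrangian is $\mu_{k(h)}(h^+)-1$. The supremum is finite, so all weights are at most $1$, and we may take $b=0$. What remains is
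$$\sum_h\big(d(h)\mu(h)-r(h^+)\Delta(h)\big)x(h)+\sum_zr(z)\,\mathrm{prize}(z).$$
This is the expected reward in a one-person stopping problem, in which stopping at $h$ earns $\mu(h)x(h)$ and continuing costs $\Delta(h)x(h)$. Its backward-induction value function $V$ is non-negative, satisfies (C1)–(C3), and has $V(\mathrm{root})=P^*$. ∎

### A.3. Proof of Theorem 3.4

Since $\Gamma_J\ge0$, we may assume that $P(k\in J)>0$ for all $k\in S$. Take the certificates $(V^J,\mu^J)$ of Lemma 3.3, and define
$$\overline V(h)=\mathbb E_J[V^J(h)],\qquad a_k(h)=\mathbb E_J[\mu_k^J(h)],\qquad Z(h)=\frac{\overline V(h)}{\prod_{k\in S}a_k(h)}.$$
Here $0<P(k\in J)=a_k(\mathrm{root})\le a_k(h)\le1$.

Let $h$ be a decision node of $k$. Averaging the first inequality of (C3) gives $x(h)\le\overline V(h)/a_k(h)$. Averaging the second then gives
$$\overline V(h^+)\le\overline V(h)+\big(a_k(h^+)-a_k(h)\big)x(h)\le\overline V(h)\,\frac{a_k(h^+)}{a_k(h)}.$$
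No other weight changes, so $Z(h^+)\le Z(h)$.

At a chance node no weight changes, so $Z$ is at least its expectation over the children. At a leaf, $Z\ge\overline V\ge\mathrm{prize}$. Hence $Z(\mathrm{root})\ge v\lambda(S)^T$, and
$$\mathbb E[\Gamma_J]\ge\overline V(\mathrm{root})=Z(\mathrm{root})\prod_{k\in S}P(k\in J)\ge v\lambda(S)^T\prod_{k\in S}P(k\in J).\qquad∎$$

### A.4. Proof of Theorem 3.6

Since $\gamma_i\le D_i\le1$, induction on (3) gives $0\le w_t(i)\le1$. So no offer exceeds $v$.

Fix $J$ with $|J|\le1$. We raise an outsider's weight from $0$ to $1$ when it is selected. At the start of round $t\ge1$, after $i$ selections, set $V=v\,w_t(i)$. For $t=T$ this gives (C1). At the decision node of round $t$, set
$$V=\begin{cases}v\,w_{t+1}(i)&\text{if the leader is not selected},\\ v\,w_{t+1}(i+1)&\text{if the leader is selected and belongs to }J,\\ 0&\text{if the leader is a selected outsider}.\end{cases}$$
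In the first case the offer is $0$, and in the other two it equals $V(h^+)$. Thus (C3) holds.

In a round $t\ge1$, the first case has probability at most $1-D_i$ by (2), and the second has probability at most $\gamma_i$. Hence (C2) follows from (3). In round $0$ we have $i=0$ and the leader is always selected, so we can take $V(\mathrm{root})=\lambda(J)\,v\,w_1(1)$. Lemma 3.2 completes the proof. ∎

### A.5. Proof of Theorem 3.7

(1) The minimum in (1) is attained at some $s\le m$. Apply Theorem 3.4 to $S=\{1,\dots,s\}$, with $J$ a uniformly random singleton. If the defence is IC at fee $f$, then
$$f\ \ge\ \sum_{j\le s}\Gamma_{\{j\}}\ \ge\ s\cdot v\Lambda_s^Ts^{-s}=ve^{-\Phi}.$$

(2) Let $L=\ln\Phi$ and $K=\lceil\Phi/L^2\rceil$. For large $\Phi$ we have $L\ge2$, $K/L\ge2$ and $\ln(K/L)\ge L-3\ln L$. Choose
$$D_i=1-\Lambda_{i+K},\qquad\gamma_i=\frac{\min(\Lambda_{i+K},\,1-\Lambda_{i+K})}{K}.$$

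*Condition (2) holds.* Let $|A|\le i$, and let $H$ be the set of rational miners outside $A$ with $\lambda_k>\gamma_i$. If $|H|\le K$, the left side of (2) is at least $1-\lambda(A\cup H)\ge D_i$. If $|H|>K$, then $\Lambda_{i+K}>K\gamma_i$, which forces $K\gamma_i=D_i$. The members of $H$ alone then contribute at least $D_i$.

*Expanding the recursion.* For $0<\Lambda\le1$ we have $\min(1,(1-\Lambda)/\Lambda)\le2\ln(1/\Lambda)$. For $\Lambda\le1/2$ this follows from $2\ln2>1$. Otherwise it follows from $(1-\Lambda)/\Lambda\le2(1-\Lambda)\le2\ln(1/\Lambda)$. Using $1+u\le e^u$, we obtain
$$\Lambda+\frac{\min(\Lambda,1-\Lambda)}{L}\le\Lambda^{1-2/L}.\tag{7}$$

By (3), $w_1(1)$ is a sum over walks of $T-1$ steps starting at level $1$. At level $i$, a walk either stays, with factor $\Lambda_{i+K}$, or moves up, with factor $\gamma_i$. Let $W_n$ be the contribution of the walks with exactly $n$ upward steps. These walks visit only levels $i\le n+1$.

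Multiply each upward factor by $K/L$. By (7), the two factors at any such level then sum to at most $\Lambda_{n+K+1}^{1-2/L}$. With $\theta=(1-2/L)(1-1/T)$, it follows that
$$W_n\le(L/K)^n\,\Lambda_{n+K+1}^{\theta T}.$$

*Summing.* Suppose $n\le\Phi/L$. For large $\Phi$ we have $n+K+1\le\Phi$, so the definition of $\Phi$ gives
$$T\ln(1/\Lambda_{n+K+1})\ge\Phi-(n+K)L.$$
Since $0\le\theta\le1$,
$$-\ln W_n\ \ge\ n(L-3\ln L)+\theta\Phi-(n+K)L\ \ge\ \theta\Phi-\frac{3\Phi\ln L}{L}-KL.$$
The terms with $n>\Phi/L$ sum to at most
$$2(L/K)^{\Phi/L}\le2\exp\Big(-\Phi+\frac{3\Phi\ln L}{L}\Big).$$
As $KL\le\Phi/L+L$, we conclude that
$$-\ln w_1(1)\ \ge\ \theta\Phi-\frac{3\Phi\ln L}{L}-\frac\Phi L-L-\ln\Big(\frac\Phi L+3\Big).$$
Now apply Theorem 3.6 and use $\theta\ge1-1/T-2/L$.

(3) The upper bound follows from part 1 with $s=m$. For the lower bound, take $\gamma_i=\lambda_m$ and $D_i=(m-i)\lambda_m$ for $i<m$, and $\gamma_i=D_i=0$ for $i\ge m$. Condition (2) holds, and $w_t(m)=1$.

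For $i<m$, the coefficient $1-D_i$ in (3) lies in $[0,1)$. So if $w_t(i+1)$ converges as $T-t\to\infty$, then $w_t(i)$ converges to $\gamma_i/D_i=1/(m-i)$ times that limit. By downward induction on $i$, we get $w_1(1)\to1/(m-1)!$. ∎

### A.6. Proof of Theorem 4.1

In both parts we fix $J$ with $|J|\le1$, give a certificate with $V(\mathrm{root})=\lambda(J)f$, and apply Lemma 3.2.

(1) Put $g_i(r)=\frac12(1+(2p_i-1)^r)$, with $g_i(0)=1$. Let $U_{s+1}=v$ and $U_i=g_i(n_i)U_{i+1}$.

Round $0$ offers $f=U_2$. It is followed by stages $i=2,\dots,s$, where stage $i$ has $n_i$ rounds. When $r$ rounds of stage $i$ remain, counting the current one, the offer is $g_i(r-1)U_{i+1}$. Any rounds after the last stage offer $v$. These offers are non-decreasing and at most $v$.

In round $0$, raise the leader's weight to $1$. In each stage, raise to $1$ the weight of the first leader whose weight is $0$, if there is one. Until this happens in stage $i$, at most $i$ rational miners have weight $1$.

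At the start of a round of stage $i$ with $r$ rounds remaining, set $V=g_i(r)U_{i+1}$ if the raise of this stage has not happened, and $V=U_{i+1}$ if it has. At $r=0$ both equal $U_{i+1}$, the initial value of the next stage. After the last stage, set $V=v$.

Once the raise has happened, the constant value $U_{i+1}$ satisfies (C2) and (C3) for the rest of the stage, since no offer exceeds it. Before the raise, write $g=g_i(r-1)$. The assumption on $p_i$ ensures $g\ge1/2$. At the decision node, set $V=gU_{i+1}$ if the leader has weight $1$, and $V=(1-g)U_{i+1}$ otherwise. Both choices satisfy (C3). The first case has some probability $p\le\Lambda_i\le p_i$, and
$$pg+(1-p)(1-g)\ \le\ p_ig+(1-p_i)(1-g)=g_i(r).$$
This is (C2). Finally, in round $0$ set $V=f$ for a leader in $J$ and $V=0$ for an outsider. Then $V(\mathrm{root})=\lambda(J)f$ is valid.

For the bound in terms of $N$, let $s=\lfloor N/2\rfloor$. If $s\le1$, the empty product suffices. Otherwise, $N\le s+T(1-\Lambda_s)$ gives $\Lambda_s\le1-s/T$, and $N\le T$ gives $T/s\ge2$. We may therefore take $p_i=1-s/T$ and $n_i=\lfloor T/s\rfloor\ge2T/(3s)$. Each factor is then at least $2/(1+e^{-4/3})>3/2$.

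(2) Let $m$ be large. Put $\varepsilon=1/\ln m$ and $n=\lfloor(m/\varepsilon)\ln(\varepsilon^2m)\rfloor\le m\ln^2m$. Define
$$q=\varepsilon^2+\frac1m+\frac{1-e^{-\varepsilon}}{\varepsilon}=1-\frac\varepsilon2+O(\varepsilon^2).$$
Round $t\le n$ offers $x_t=vq^{n-t}$, and later rounds offer $v$. Thus $\ln(v/f)=n\ln(1/q)=(\frac12-o(1))\,m\ln m$.

For $0\le t\le n$, let $c_t=e^{-\varepsilon(n-t)/m}$, so that $1/(\varepsilon^2m)\le c_t\le1$. When an outsider leads round $t\le n$, raise its weight to $c_t$. At the start of round $t+1$, set $V=c_tx_t$. This equals $v$ for $t=n$, and we keep $V=v$ afterwards. At a decision node of round $t\le n$, set $V(h)=\mu(h)x_t$. This satisfies (C3), both for outsiders and for a member of $J$.

It remains to check (C2) in the rounds $1\le t\le n$. Set aside one miner, namely the member of $J$ if there is one, and bound its weight by $1$. Each of the others has weight $0$, or weight $c_{t'}$, where $t'<t$ is the last round it led. These rounds are distinct. The expected weight of the leader is therefore at most
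$$\frac1m\Big(1+c_{t-1}\sum_{i=0}^{m-2}e^{-\varepsilon i/m}\Big)\le c_{t-1}\Big(\varepsilon^2+\frac1m+\frac{1-e^{-\varepsilon}}{\varepsilon}\Big)=c_{t-1}q.$$
Multiplying by $x_t$ gives $c_{t-1}x_{t-1}$, as required. In round $0$ the expected weight of the leader is $\lambda(J)$, so we can take $V(\mathrm{root})=\lambda(J)f$. ∎

### A.7. Proof of Theorem 4.2

Use $s$ stages of $n$ rounds each. Stage $i$ offers $x_i=2^{i-1-s}v$, and any later rounds offer $v$. In each stage, raise to $1$ the weight of the first leader whose weight is $0$.

The deviations in Appendix A.1 depend only on the past and current leaders. They remain available when miners have more information, so the bound (4) holds in all three COBGs.

At the start of each stage, at most $s$ rational miners have weight $1$. Hence, except with probability at most $s\Lambda_s^n$, the leader sequence contains a raise in every stage. Assume that it does. If play ends in stage $i$, then $R(z)\le x_i$, and the sum in (4) is at least $x_1+\dots+x_{i-1}=x_i-x_1$. If play ends after the stages, then $R(z)\le v$ and the sum equals $v-x_1$. In both cases the expression inside (4) is at most $x_1=2^{-s}v$. On the exceptional event it is at most $v$. ∎

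### A.8. Proof of Theorem 4.4

(1) In Appendices A.4 and A.6, the weights depend only on the leaders and coins. They are thus defined throughout the window and are the same for all disputes. Modify the deviation of Appendix A.1 so that, at the chosen turn, the outsider includes *every* pending transaction. For each dispute, the same coupling gives the same lower bound on the fees that the deviation earns from it.

Summing, the coalition's payoff is at most the sum of the expressions (4) over the disputes. Each dispute ends at a stopping time of the joint play, so its term is at most the root value $\lambda(J)f_d$ of its certificate.

(2) We first bound the combined payoff of the attackers and *all* rational miners, among whom bribes cancel. A myopic leader can include every pending transaction. Its expected bribe is therefore at least the expected sum of the offers on which it passes. So the combined payoff is at most the sum over the disputes of (4), where every rational miner has weight $1$ and each myopic leader's weight is raised from $0$ to $1$ at its turn.

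For dispute $d$, set $V=v_d(1-\lambda_0)^{T_d-t}$ at the start of round $t$ of its window. The offer in round $t$ then equals the value at the start of round $t+1$. At the decision node, let $V$ be the offer if the leader is rational, and $0$ if it is myopic. This is a certificate with root value $(1-\lambda_0)f_d$. Hence the combined payoff is at most $(1-\lambda_0)\sum_df_d$.

Each rational outsider $k$ can secure $\lambda_k\sum_df_d$ by always including everything, because it leads the first round of each dispute with probability $\lambda_k$. Subtracting these amounts leaves at most $\lambda(J)\sum_df_d$ for the coalition. ∎
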